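\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}

\begin{document}

\title{On exact conditional testing in general log-linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under multinomial sampling, the classical exact test of a general log-linear model without the overall effect is really a test of a larger model, and has one degree of freedom too few. It is shown that the missing degree of freedom is restored, with the level remaining exact, if a random number of observations is discarded before conditioning. The models that can be tested consistently in this way are precisely the affine general log-linear models with an integer design matrix. To reach the local power of the chi-squared test, $\kappa\sigma\sqrt N$ of the $N$ observations have to be discarded on average, and this constant is sharp. Here $\sigma/\sqrt N$ is the asymptotic standard error of the adjustment factor, and $\kappa$ is an explicit function of the level and the degrees of freedom. Data from a vaccination study serve as an illustration.
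\end{abstract}

\section{Introduction}

A general log-linear model for the cell probabilities $p$ of a contingency table is specified by
\begin{equation}\label{model}
\log p=\log c+A'\beta,\qquad \one'p=1,
\end{equation}
where $A$ is an integer design matrix and $c$ is a known offset. \citet{KK}, extending the relational models of \citet{KRD}, studied the case when $\one'$ is not in the row span of $A$. Such a model is said to have no overall effect. Under multinomial sampling it is a curved exponential family, and its maximum likelihood estimate (MLE) reproduces the sufficient statistics only up to a multiplier, the adjustment factor.

When the overall effect is present, goodness of fit can be tested exactly. As in Fisher's test, the distribution of the data $Y$ given $AY$ is free of parameters, and it can be sampled by the method of \citet{DS}. When the overall effect is absent, conditioning is still valid, but it answers a different question. The sufficient statistic for the overall effect is the sample size, which the design has already fixed. The reference set of tables is therefore the same as if the overall effect had been added to the model. One degree of freedom is lost, and it may be the only one. This paper asks what should replace Fisher's test for these models, and what the replacement costs.

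The tests that have been developed for models without the overall effect are asymptotic \citep{AS,KRtest,Forcina,Klimova}. \citet{BJ} point out that conditioning can be powerless in curved families, and propose an approximate version of it, whose level is also approximate. Valid but conservative tests can be obtained by maximizing over nuisance parameters \citep{BB}, and similar tests that are not conditional were studied by \citet{Wijsman} and \citet{Linnik}. The idea of letting the sample size vary has two precedents. Inverse sampling, which goes back to \citet{Haldane}, is used for exact inference in particular designs \citep[e.g.][]{Heimann}. Using a Poisson number of the available observations is a standard device in distribution testing \citep[see][]{Kim}. These works do not determine which models become exactly testable in this way, or how much of a fixed sample must be given up.

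Section \ref{secBack} fixes the notation. In Section \ref{secExact}, conditional tests based on a subsample are introduced, and the models that they test consistently are shown to be exactly those of the form (\ref{model}). Section \ref{secCost} contains the main result: matching lower and upper bounds, including the constant, for the number of observations that a conditional test must discard in order to be as powerful as the chi-squared test. The bounds are then evaluated for the clinical data of \citet{KK}.

\section{Background and notation}\label{secBack}

Let $\mathcal P$ be the set of strictly positive distributions on $I$ cells, and let $Y\sim Mult(N,p)$. A vector $x\in\Z^I_{\ge0}$ will be called a table. Write $|x|=\one'x$, $p^x=\prod_i p_i^{x_i}$ and $\binom{|x|}{x}=|x|!/\prod_i x_i!$. Logarithms, ratios and inequalities of vectors are componentwise, and $\ind$ denotes an indicator.

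For an integer matrix $A$ with $I$ columns and $c\in\R^I_{>0}$, let $\G=\G(A,c)$ be the set of $p\in\mathcal P$ that satisfy (\ref{model}) for some $\beta$. Equivalently,
\begin{equation}\label{dual}
\G(A,c)=\{p\in\mathcal P:\ p^u=c^u\ \text{ for all } u\in\Z^I\cap Ker(A)\}.
\end{equation}
The model is assumed to be non-empty. The deviance of a table $x$ is
\begin{equation}\label{dev}
G^2(x)=2H(x)-2\sup_\beta\,\beta'Ax,\qquad H(x)=\sum_i x_i\log\frac{x_i}{|x|c_i},
\end{equation}
where the supremum is over the parameters of the distributions in $\G$. Among tables with the same $Ax$, the statistics $G^2$ and $H$ induce the same ordering, even when the totals differ.

The models of main interest satisfy the following condition.
\begin{itemize}
\item[(A)] $A$ is a non-negative $J\times I$ matrix of rank $J$ without zero columns, $2\le J<I$, and $\one'\notin rowspan(A)$.
\end{itemize}
The case $J=1$ is left out because the model is then a single point. Under (A), the number of degrees of freedom is $K=I-J$. For relative frequencies $q\in\mathcal P$, the MLE $\hat p$ and the adjustment factor $\hat\gamma>0$ are the unique solution of
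\begin{equation}\label{mle}
A\hat p=\hat\gamma Aq,\qquad \hat p\in\G
\end{equation}
\citep{KRD,KK}. Indeed, the log-likelihood tends to $-\infty$ at the boundary of $\mathcal P$, so it has a maximizer on $\G$, and (\ref{mle}) is the Lagrange condition. Conversely, a solution satisfies $q'\log(\hat p/p)=\hat\gamma^{-1}\hat p'\log(\hat p/p)>0$ for every other $p\in\G$.

Fix a level $\alpha\in(0,1)$, and let $k$ be the upper $\alpha$-quantile of $\chi^2_K$. The test that rejects when $G^2(Y)>k$ will be called the chi-squared test. Pearson's statistic leads to an asymptotically equivalent test.

\begin{example}\label{exAS}
For two features of which at least one is always present, the independence model of \citet{AS} is $p=(\theta_1,\theta_2,\theta_1\theta_2)'$, with
$$A=\begin{pmatrix}1&0&1\\0&1&1\end{pmatrix}.$$
Here $K=1$, but $AY$ and $N$ together determine $Y$. The classical reference set consists of the observed table alone. \qed
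\end{example}

\section{Conditional tests based on a subsample}\label{secExact}

Let a table $X\le Y$ be drawn from $Y$ by a random mechanism that does not involve $p$, and let $M=N-|X|$ be the number of discarded observations. The subsample $X$ is called \emph{ignorable} if, for some weights $w(x)\ge0$,
\begin{equation}\label{ign}
P_p(X=x)=w(x)\binom{|x|}{x}p^x\qquad\text{for all }p\in\mathcal P .
\end{equation}
That is, $X$ has the likelihood of an ordinary sample \citep[cf.][]{HR}.

The main examples come from \emph{stopping rules}. Put the observations in random order, let $Y_n$ be the table of the first $n$, and take $X=Y_\tau$ for a possibly randomized stopping time $\tau\le N$. Then (\ref{ign}) holds with
$$w(x)=P(\tau=|x|\mid Y_{|x|}=x)\le1,$$
which is free of $p$ by sufficiency. Under the \emph{uniform rule} of width $L$, the number $M$ is uniform on $\{0,\dots,L\}$ and independent of the data.

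A \emph{conditional test} of a hypothesis $\mathcal M\subseteq\mathcal P$ consists of an ignorable subsample $X$, a statistic $S(X)$ that is sufficient for $\mathcal M$, and a rejection probability $\varphi(X)$ such that $E[\varphi(X)\mid S]=\alpha$ under $\mathcal M$. Its level is exactly $\alpha$ at every point of $\mathcal M$ and for every $N$. The classical conditional tests are those with $M=0$.

\begin{lemma}\label{lemBasic}
Let $X$ be ignorable.
\begin{itemize}
\item[(i)] Given $X$, the table $Y-X$ has the distribution $Mult(M,p)$.
\item[(ii)] Under $\G(A,c)$,
\begin{equation}\label{cond}
P(X=x\mid AX=t)\ \propto\ w(x)\binom{|x|}{x}c^x,\qquad Ax=t .
\end{equation}
\item[(iii)] Under (A), $AX$ is a function of every statistic $S(X)$ that is sufficient for $\G$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $r(x\mid y)$ be the probability of retaining $x$ from $y$. By (\ref{ign}),
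$$\sum_y r(x\mid y)\binom Ny p^y=w(x)\binom{|x|}{x}p^x(\one'p)^{N-|x|}$$
on $\mathcal P$. Both sides are homogeneous of degree $N$, so their coefficients agree:
$r(x\mid y)\binom Ny=w(x)\binom{|x|}{x}\binom{N-|x|}{y-x}$. This is the claim.

(ii) On the model, $p^x=c^x\exp(\beta'Ax)$.

(iii) Suppose that $S(x)=S(\tilde x)$ for two tables of positive weight. Then $p^{x-\tilde x}$ is constant on $\G$. So, with $v=A(x-\tilde x)$, the function $v'\beta$ is constant on the hypersurface $\one'p(\beta)=1$. The normal to this hypersurface is $Ap\neq0$, and hence, at a given point, $v=\lambda Ap$ for some $\lambda$. As $J\ge2$, the hypersurface contains a curve through this point with $\dot\beta\ne0$. Differentiating the normalization twice along the curve gives $(Ap)'\ddot\beta=-\sum_ip_i(A'\dot\beta)_i^2<0$, whereas $v'\ddot\beta=0$. Thus $v=0$.
\end{proof}

The \emph{exact deviance test} rejects for large values of $G^2(X)$ in the distribution (\ref{cond}), randomizing at the critical value to reach the level $\alpha$. By (\ref{dev}), one may use $H(X)$ in place of $G^2(X)$, so this step requires no model fitting.

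\begin{theorem}\label{thChar}
A non-empty hypothesis $\mathcal M\subseteq\mathcal P$ has conditional tests whose power tends to $1$ at every $p\in\mathcal P\setminus\mathcal M$ if and only if $\mathcal M=\G(A,c)$ for some integer matrix $A$ and some $c$. It has such tests with $M=0$ if and only if, in addition, $A$ can be chosen with $\one'\in rowspan(A)$.
\end{theorem}

The existence of the tests will be derived from the next lemma.

\begin{lemma}\label{lemCons}
Consider stopping rules with $M\le L=o(N)$, and with $w(x)\ge N^{-2}$ whenever $N-L\le|x|\le N$. Let $p\in\mathcal P\setminus\G(A,c)$. Suppose that either $\one'\in rowspan(A)$ or $P_p(N^{1/4}\le M\le L-N^{1/4})\to1$. Then the power of the exact deviance test at $p$ tends to $1$.
\end{lemma}

\begin{proof}
By (\ref{dual}), there is an integer vector $u\in Ker(A)$ with $\eta=u'\log(p/c)<0$. Put $s=\lfloor N^{1/4}/\sum_i|u_i|\rfloor$ and $\tilde x=X+su$. If $\one'\in rowspan(A)$, then $|\tilde x|=|X|$. So in both cases, with probability tending to $1$, $\tilde x$ is a table with $A\tilde x=AX$ and $N-L\le|\tilde x|\le N$. Since $X/N\to p$ in probability and $\nabla H(x)=\log(x/(|x|c))$,
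$$H(\tilde x)-H(X)=s(\eta+o_P(1)).$$
There are at most $(N+1)^I$ tables with $|x|\le N$. By the usual bounds for multinomial coefficients \citep[Chapter 11]{CT}, each of them satisfies
$$(N+1)^{-I}e^{-H(x)}\le\binom{|x|}{x}c^x\le e^{-H(x)}.$$
The probability that (\ref{cond}) assigns to the tables with $H(x)\ge H(X)$ is therefore at most $N^2(N+1)^{2I}e^{H(\tilde x)-H(X)}$. This tends to $0$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thChar}]
For sufficiency, apply Lemma \ref{lemCons} to the uniform rule with $L=\lfloor N^{3/4}\rfloor$, or with $L=0$ when the overall effect is present.

For necessity, fix $c\in\mathcal M$, and let
$$\Lambda=\{u\in\Z^I:\ p^u=c^u\text{ for all }p\in\mathcal M\}.$$
This is the set of integer points of a linear subspace, so $\Lambda=\Z^I\cap Ker(A)$ for an integer matrix $A$. By (\ref{dual}), $\mathcal M\subseteq\G(A,c)$. Take any conditional test of $\mathcal M$. If two tables of positive weight have $S(x)=S(\tilde x)$, then $x-\tilde x\in\Lambda$ by sufficiency. The distribution of $X$ given $S$ is thus the same for all $p\in\G(A,c)$, and the power equals $\alpha$ throughout $\G(A,c)$. Consistency forces $\mathcal M=\G(A,c)$. If $M=0$, then also $\one'(x-\tilde x)=0$, and the same argument applies with the row $\one'$ appended to $A$.
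\end{proof}

In particular, under (A), Lemma \ref{lemBasic}(iii) and the last step of the proof show that every conditional test with $M=0$ has power exactly $\alpha$ on the whole model obtained by adding the overall effect.

\begin{example}
For the model of Example \ref{exAS} and the uniform rule, (\ref{cond}) becomes
$$P(X_3=j\mid AX=t)\ \propto\ \frac{(t_1+t_2-j)!}{(t_1-j)!\,(t_2-j)!\,j!},\qquad N-L\le t_1+t_2-j\le N .$$
This distribution takes the place of the hypergeometric distribution in Fisher's test. \qed
\end{example}

For larger models, the uniform rule can be handled with the existing tools of algebraic statistics. Collect the discarded observations in an extra cell. The reference set is then a fiber of the homogenized matrix $\left(\begin{smallmatrix}1&\one'\\0&A\end{smallmatrix}\right)$ \citep[cf.][]{KRover}, with the extra cell bounded by $L$. The difference of two tables in a fiber is a sign-compatible sum of moves from the Graver basis \citep{Sturmfels}. These moves therefore connect the reference set and give a Metropolis chain for (\ref{cond}).

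\section{The number of observations to be discarded}\label{secCost}

From now on (A) is assumed. For $p\in\G$, put $\Delta=diag(p)$ and define $\sigma=\sigma(p)\ge0$ by
\begin{equation}\label{sigma}
\frac1{1+\sigma^2}=(Ap)'(A\Delta A')^{-1}Ap .
\end{equation}
The same quadratic form appears in the adjustment step of \citet{KK}, and $\sigma^2/N$ is the asymptotic variance of $\hat\gamma$ \citep{Forcina}. Define also
\begin{equation}\label{kappa}
\kappa=\frac{P(\chi^2_{K+1}>k)-\alpha}{\sqrt{2\pi}\,\alpha(1-\alpha)} .
\end{equation}
For $\alpha=0.05$, this gives $\kappa\approx0.81$ when $K=1$, and $\kappa\approx0.52$ when $K=2$.

Some local geometry is needed. Equip $\R^I$ with the inner product $\langle\xi,\eta\rangle=\xi'\Delta^{-1}\eta$. Then $\|p\|=1$ and $p^\perp=\{\xi:\one'\xi=0\}$, and the orthogonal complement of $Ker(A)$ is $\mathcal R=\{\Delta A'\beta:\beta\in\R^J\}$. The right-hand side of (\ref{sigma}) is the squared length of the projection of $p$ on $\mathcal R$. It lies strictly between $0$ and $1$ by (A), so $0<\sigma<\infty$. The vector $b=(1+\sigma^2)A'(A\Delta A')^{-1}Ap$ satisfies
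\begin{equation}\label{bmom}
\sum_ip_ib_i=1,\qquad\sum_ip_i(b_i-1)^2=\sigma^2,
\end{equation}
and $\Delta b$ is a multiple of that projection. The tangent space of the model is $\mathcal T=\mathcal R\cap p^\perp$, and $\mathcal R$ is the orthogonal sum of $\mathcal T$ and $\R\Delta b$.

Let $\mathcal N$ be the $K$-dimensional orthogonal complement of $\mathcal T$ in $p^\perp$, and $\Pi$ the orthogonal projection of $\R^I$ on $\mathcal N$. The unit vector
$$e=\Delta(b-\one)/\sigma\in\mathcal N$$
is the direction in which the model grows when the overall effect is added. Under $p$, the vector $W_N=(Y-Np)/\sqrt N$ converges in distribution to a standard normal vector $W$ on $p^\perp$. Put
$$Z=\langle e,W\rangle=b'W/\sigma,\qquad D=\ind\{\|\Pi W\|^2>k\}.$$
The distributions $p+h/\sqrt N$, $h\in p^\perp$, are the local alternatives. They are contiguous to $p$, with log-likelihood ratios $\langle h,W_N\rangle-\|h\|^2/2+o_P(1)$ \citep[Chapters 6 and 7]{vdV}. The limiting power of the chi-squared test is $E[D\exp(\langle h,W\rangle-\|h\|^2/2)]$.

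A sequence of tests is called \emph{equivalent to the chi-squared test} if
$$E_p\big|\varphi(X)-\ind\{G^2(Y)>k\}\big|\to0\qquad\text{for every }p\in\G .$$
By contiguity, it then has the same limiting power at all local alternatives.

\begin{theorem}\label{thLower}
Let $p\in\G$, and consider any sequence of conditional tests of $\G$ of level $\alpha$.
\begin{itemize}
\item[(i)] If, at every local alternative, the lower limit of their power is at least the limiting power of the chi-squared test, then
$$\liminf_{N\to\infty}\frac{E_pM}{\sqrt N}\ \ge\ \kappa\,\sigma(p).$$
\item[(ii)] If $M/\sqrt N\to0$ in $P_p$-probability, then their power at $p+te/\sqrt N$ tends to $\alpha$ for every real $t$.
\end{itemize}
\end{theorem}

The bound in (i) is approached by a two-stage stopping rule that does not depend on $p$. The densities of $Z$ given $D=1$ and given $D=0$ are
$$g_1=\frac{\rho\,\phi}{\alpha},\qquad g_0=\frac{(1-\rho)\,\phi}{1-\alpha},\qquad \rho(z)=P(\chi^2_{K-1}>k-z^2),$$
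where $\phi$ is the standard normal density and $\chi_0^2=0$. Both are even. Hence the function $g_*$, equal to $g_1$ on $(-\infty,0)$ and to $g_0$ on $[0,\infty)$, is also a density.

Given $z\in\R$ and $d\in\{0,1\}$, let $s_d(z)=\min\{1,g_*(z)/g_d(z)\}$, with $s_d(z)=1$ if $g_d(z)=0$. Let $V=z$ with probability $s_d(z)$, and otherwise draw $V$ from the density proportional to $(g_*-g_d)^+$. This is the usual maximal coupling of $g_d$ and $g_*$. For a fixed $\varepsilon>0$, put
\begin{equation}\label{mu}
\mu=z-V+\varepsilon U,
\end{equation}
where $U$ is uniform on $(0,1)$ and independent of everything else. Finally, for a positive table $x$ with MLE $\hat p$ and adjustment factor $\hat\gamma$, put
$$\hat\sigma(x)=\sigma(\hat p),\qquad z(x)=\frac{\sqrt{|x|}\,(1/\hat\gamma-1)}{\hat\sigma(x)},\qquad d(x)=\ind\{G^2(x)>k\}.$$

\medskip\noindent\textbf{Two-stage rule.} Set $L=\lfloor N^{3/4}\rfloor$ and $n_0=N-L$. Toss a coin that shows heads with probability $1/N$. If it shows heads, or if $Y_{n_0}$ has an empty cell, draw $M$ uniformly from $\{0,\dots,L\}$. Otherwise, compute $\hat\sigma$, $z$ and $d$ from $Y_{n_0}$, draw $\mu$ by (\ref{mu}), and set
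$$M=\min\{\lfloor\hat\sigma\sqrt N\mu\rfloor,\ \lfloor L/2\rfloor\}.$$
Retain $X=Y_{N-M}$. \qed

\begin{theorem}\label{thUpper}
Under the two-stage rule, the exact deviance test is equivalent to the chi-squared test, its power tends to $1$ at every $p\in\mathcal P\setminus\G$, and
$$\limsup_{N\to\infty}\frac{E_pM}{\sqrt N}\ \le\ (\kappa+\varepsilon)\,\sigma(p)\qquad\text{for every }p\in\G .$$
\end{theorem}

The two-stage rule is tuned to one level. If $p$-values are to be reported, all levels matter, and then the simplest rule has the best possible order.

\begin{theorem}\label{thUnif}
Under the uniform rule with $L/\sqrt N\to\infty$ and $L/N\to0$, the exact deviance test is equivalent to the chi-squared test at every level $\alpha$, and its power tends to $1$ at every $p\in\mathcal P\setminus\G$. Conversely, any sequence of ignorable subsamples that yields conditional tests equivalent to the chi-squared test at every level has $E_pM/\sqrt N\to\infty$ for all $p\in\G$.
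\end{theorem}

The three theorems rest on the following lemmas. The first collects standard expansions.

\begin{lemma}\label{lemExp}
The solution of (\ref{mle}) is a smooth function of $q\in\mathcal P$. For $p\in\G$ and tables $x$ with $q=x/|x|$ in a small neighborhood of $p$, put $\zeta=\sqrt{|x|}\,(q-p)$. Then, uniformly,
$$z(x)=\langle e,\zeta\rangle+O(\|\zeta\|\,\|q-p\|),\qquad G^2(x)=\|\Pi\zeta\|^2+O(\|\zeta\|^2\|q-p\|).$$
\end{lemma}

\begin{proof}
At a solution, the Jacobian of the equations $Ap(\beta)=\gamma Aq$, $\one'p(\beta)=1$ with respect to $(\beta,\gamma)$ is
$$\begin{pmatrix}A\,diag(\hat p)A'&-A\hat p/\hat\gamma\\(A\hat p)'&0\end{pmatrix}.$$
It is invertible, so the implicit function theorem gives smoothness. At $q=p$ one has $\hat p=p$ and $\hat\gamma=1$. The differentials there satisfy $d\hat p\in\mathcal T$ and $d\hat p-dq-p\,d\hat\gamma\in Ker(A)=\mathcal R^\perp$. Projecting on $\mathcal T$ shows that $dq-d\hat p=\Pi\,dq$. Taking the inner product with $\Delta b$ gives $-d\hat\gamma=b'dq=\sigma\langle e,dq\rangle$. Both formulas now follow from Taylor's theorem, the second because $2q'\log(q/\hat p)=\|q-\hat p\|^2+O(\|q-p\|^3)$.
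\end{proof}

The second lemma explains the constant $\kappa$. It is the mean distance by which $Z$ is moved downwards, from $Z$ to $V$, in order to become independent of the decision $D$.

\begin{lemma}\label{lemGauss}
\begin{itemize}
\item[(i)] $\kappa=E[Z^-\mid D=1]-E[Z^+\mid D=0]$, and $\kappa\to\infty$ as $\alpha\to0$.
\item[(ii)] $V\le z$ almost surely. If $(z,d)$ is taken to be $(Z,D)$, then $Z-\mu$ is independent of $D$, and $E\mu=\kappa+\varepsilon/2$.
\item[(iii)] Given $(z,d)$, the variable $\mu$ has a density $\ell(m\mid z,d)$ on $(0,\infty)$, which is continuous in $(m,z)$ for $m\neq\varepsilon$ and $z\notin\{0,\pm\sqrt k\}$. Its mean is continuous at these $z$, and is at most $|z|$ plus a constant.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $Z=R\omega$, where $R=\|\Pi W\|$ has the $\chi_K$ distribution and $\omega$ is independent of $R$. Weighting the $\chi_K$ density by its argument gives the $\chi_{K+1}$ density. Hence $E[|Z|D]=\sqrt{2/\pi}\,\alpha_+$, where $\alpha_+=P(\chi^2_{K+1}>k)$. By symmetry, the difference in (i) equals
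$$\frac1{\sqrt{2\pi}}\left(\frac{\alpha_+}{\alpha}-\frac{1-\alpha_+}{1-\alpha}\right)=\kappa .$$
As $\alpha\to0$, $E[|Z|\mid D=1]\ge\sqrt k\,E|\omega|\to\infty$, while $E[|Z|\mid D=0]$ stays bounded.

(ii) The difference $g_1-g_0$ has the sign of $\rho-\alpha$, and $\rho$ is non-decreasing in $|z|$. So there is a $z_*$ such that $g_1\le g_0$ for $|z|<z_*$ and $g_1\ge g_0$ for $|z|>z_*$. If $s_0(z)<1$, then $z\in[-z_*,0)$, while $(g_*-g_0)^+$ is supported on $(-\infty,-z_*]$. If $s_1(z)<1$, then $z\ge z_*$, while $(g_*-g_1)^+$ is supported on $[0,z_*]$. Thus $V\le z$.

If $z$ has the density $g_d$, then $V$ has the density $\min(g_d,g_*)+(g_*-g_d)^+=g_*$, for both values of $d$. So $Z-\mu=V-\varepsilon U$ is independent of $D$. By (i), $g_*$ has the mean $-\kappa$, which gives $E\mu$.

(iii) Let $V_d$ have the density proportional to $(g_*-g_d)^+$. Then
$$\varepsilon\,\ell(m\mid z,d)=s_d(z)\,\ind\{m<\varepsilon\}+(1-s_d(z))\,P(z-m<V_d<z-m+\varepsilon),$$
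and the mean is $(1-s_d(z))(z-EV_d)+\varepsilon/2$. The functions $s_d$ are continuous outside $\{0,\pm\sqrt k\}$.
\end{proof}

Conditioning on the exact value of the lattice variable $AX$ cannot be justified by weak convergence alone. The third lemma, proved in the Appendix, supplies the local limit that is needed. For $\xi\in\R^I$, write
$$m(\xi)=-\one'\xi/\sigma,\qquad Z(\xi)=\langle e,\xi\rangle,\qquad D(\xi)=\ind\{\|\Pi\xi\|^2>k\}.$$

\begin{lemma}\label{lemLocal}
Let $p\in\G$. Let $\ell(\cdot\mid z,d)$ be any measurable family of densities on $(0,\infty)$, and, given $W$, let $\mu$ have the density $\ell(\cdot\mid Z,D)$. Consider a sequence of ignorable subsamples with sample sizes $N\to\infty$ and weights $w_N$. Suppose that, for almost every $\xi$ with $m(\xi)>0$ and all tables $x_N$ with $(x_N-Np)/\sqrt N\to\xi$,
\begin{equation}\label{wlim}
\liminf\sqrt N\,w_N(x_N)\ \ge\ \sigma^{-1}\ell\big(m(\xi)\mid Z(\xi),D(\xi)\big).
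\end{equation}
Then
$$\limsup E_p\big|P(G^2(X)>k\mid AX)-\alpha\big|\ \le\ E\big|P(D=1\mid Z-\mu)-\alpha\big| .$$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thLower}]
Let $D_N\in\{0,1\}$ be the decision of the test, and put
$$Z_N=\frac{b'Y-N}{\sigma\sqrt N},\qquad V_N=\frac{b'X-N}{\sigma\sqrt N},\qquad \mu_N=\frac{M}{\sigma\sqrt N}.$$
Since $b'$ is in the row span of $A$, the variable $V_N$ is a function of $AX$. By Lemma \ref{lemBasic}(iii), $P_p(D_N=1\mid AX)=\alpha$, and so $V_N$ is independent of $D_N$. By Lemma \ref{lemBasic}(i) and (\ref{bmom}),
$$E_p[(Z_N-V_N-\mu_N)^2\mid X]=M/N .$$

In (i), one may assume that the lower limit is finite and pass to a subsequence that attains it. In (ii), take an arbitrary subsequence. In both cases $\mu_N$ is tight, so $Z_N-V_N-\mu_N\to0$ in probability. Along a further subsequence,
$$(W_N,D_N,\mu_N,V_N)\ \to\ (W,D^*,\mu^*,V^*)$$
in distribution. Here $\mu^*\ge0$, $V^*=Z-\mu^*$, $P(D^*=1)=\alpha$, and $V^*$ is independent of $D^*$. The subsampling and the randomization do not involve $p$. So, by Le Cam's third lemma, the power at $p+h/\sqrt N$ converges to
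\begin{equation}\label{power}
E\big[D^*\exp(\langle h,W\rangle-\|h\|^2/2)\big].
\end{equation}

In (ii), $\mu^*=0$, so that $Z$ is independent of $D^*$. For $h=te$, the value of (\ref{power}) is then $\alpha$, as claimed.

In (i), the expression (\ref{power}) is at least as large as the same expression with $D$ in place of $D^*$. Average this inequality over $h$ in the unit sphere of $\mathcal N$. The result is $E[(D-D^*)\Psi(\|\Pi W\|)]\le0$ for a strictly increasing function $\Psi$. As $ED=ED^*$,
$$E\big[(D-D^*)\{\Psi(\|\Pi W\|)-\Psi(\sqrt k)\}\big]\le0 .$$
The integrand is non-negative, and it is almost surely positive where $D\ne D^*$. Hence $D^*=D$ almost surely. By Fatou's lemma, the independence of $V^*$ and $D$, and the inequality $V^*\le Z$,
\begin{align*}
\liminf E_p\mu_N\ \ge\ E\mu^*=-EV^*&=E[(V^*)^-\mid D=1]-E[(V^*)^+\mid D=0]\\
&\ge E[Z^-\mid D=1]-E[Z^+\mid D=0].
\end{align*}
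The last expression is $\kappa$ by Lemma \ref{lemGauss}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thUpper}]
\emph{Consistency.} Owing to the coin, $w(x)\ge1/(N(L+1))\ge N^{-2}$ for $N-L\le|x|\le N$ and large $N$. Under any $p\in\mathcal P$, the estimate $\hat\sigma$ converges in probability to a positive limit, by Lemma \ref{lemExp}. Since $\mu\ge\varepsilon U$, one has $N^{1/4}\le M\le L/2$ with probability tending to $1$. Lemma \ref{lemCons} applies.

\emph{The mean of $M$.} Fix $p\in\G$ and a small neighborhood of $p$. The event that the coin shows heads, or that $Y_{n_0}/n_0$ is outside this neighborhood, has probability $O(1/N)$. It contributes $O(L/N)$ to $E_pM$. On its complement, by Lemmas \ref{lemExp} and \ref{lemGauss}(iii),
$$E[M/\sqrt N\mid Y_{n_0}]\le\hat\sigma\,E[\mu\mid z,d]\le const\cdot(1+\|W_{n_0}\|).$$
The last bound is uniformly integrable. The middle term converges in distribution to $\sigma E[\mu\mid Z,D]$. So $\limsup E_pM/\sqrt N\le\sigma(\kappa+\varepsilon/2)$ by Lemma \ref{lemGauss}(ii).

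\emph{Equivalence.} Condition (\ref{wlim}) will be verified for the density $\ell$ of Lemma \ref{lemGauss}(iii). Take $\xi$ such that $0<m(\xi)\ne\varepsilon$, $Z(\xi)\notin\{0,\pm\sqrt k\}$ and $\|\Pi\xi\|^2\ne k$. Let $(x_N-Np)/\sqrt N\to\xi$, and put $n=|x_N|$. Then
$$(N-n)/\sqrt N\to\sigma m(\xi),\qquad (x_N-np)/\sqrt n\to\zeta=\xi+\sigma m(\xi)p ,$$
and $\Pi\zeta=\Pi\xi$. For large $N$ one has $0\le N-n<\lfloor L/2\rfloor$.

Given $Y_n=x_N$, the table $Y_n-Y_{n_0}$ is a sample of at most $L$ observations drawn from $x_N$ without replacement. It differs from its mean $(n-n_0)x_N/n$ by $O_P(\sqrt L)=o_P(\sqrt N)$. Thus $W_{n_0}\to\zeta$ in conditional probability. By Lemma \ref{lemExp}, the first-stage values $(\hat\sigma,z,d)$ converge to $(\sigma,Z(\xi),D(\xi))$ in the same sense. When $Y_{n_0}>0$,
$$P(M=N-n\mid Y_{n_0})\ \ge\ \Big(1-\frac1N\Big)\int_{(N-n)/(\hat\sigma\sqrt N)}^{(N-n+1)/(\hat\sigma\sqrt N)}\ell(m\mid z,d)\,dm .$$
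The weight $w_N(x_N)$ is the mean of the left-hand side given $Y_n=x_N$. Now (\ref{wlim}) follows from the continuity of $\ell$ and Fatou's lemma. As $Z-\mu$ is independent of $D$, Lemma \ref{lemLocal} gives
\begin{equation}\label{key}
E_p\big|P(G^2(X)>k\mid AX)-\alpha\big|\to0 .
\end{equation}

For each value of $AX$, both $\varphi(X)$ and $\ind\{G^2(X)>k\}$ reject for large values of $G^2$, so their difference has a constant sign. Hence $E_p|\varphi(X)-\ind\{G^2(X)>k\}|$ equals the left-hand side of (\ref{key}). Finally, Lemma \ref{lemBasic}(i) gives $E_p\|Y-X-Mp\|^2\le IL=o(N)$. By Lemma \ref{lemExp}, $G^2(X)-G^2(Y)\to0$ in probability. Since $G^2(Y)$ has a continuous limit distribution, the equivalence follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thUnif}]
Consistency follows from Lemma \ref{lemCons}. The converse statement follows from Theorem \ref{thLower}(i), because $\kappa\to\infty$ as $\alpha\to0$. For the equivalence, the last paragraph of the preceding proof shows that it is enough to establish (\ref{key}).

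Fix $p\in\G$ and $\lambda>0$. Divide $\{0,\dots,L\}$ into consecutive blocks of length $l=\lfloor\lambda\sigma\sqrt N\rfloor$ and a shorter remainder. The probability that $M$ falls in the remainder tends to $0$. By Jensen's inequality, the left-hand side of (\ref{key}) can only increase if the block containing $M$ is added to the condition. Given a complete block, $X$ is obtained by the uniform rule of width $l-1$ from a sample of size $N'$, where $N-L\le N'\le N$.

For any choice of one block for each $N$, condition (\ref{wlim}) holds with $N'$ in place of $N$, and with $\mu$ uniform on $(0,\lambda)$ and independent of $W$. Apply Lemma \ref{lemLocal} to the worst block. Let $F_d$ be the distribution function of $g_d$. Given $D=d$, the variable $Z-\mu$ has the density $\tilde g_d(v)=(F_d(v+\lambda)-F_d(v))/\lambda$. The upper limit in (\ref{key}) is therefore at most
$$E\big|P(D=1\mid Z-\mu)-\alpha\big|=\alpha(1-\alpha)\int|\tilde g_1-\tilde g_0|\ \le\ \frac{2}{\lambda}\int|F_1-F_0| .$$
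The last integral is finite, and $\lambda$ is arbitrary.
\end{proof}

\begin{example}
In the vaccination study analyzed by \citet{KK}, $200$ kidney transplant recipients were classified by their responses to up to three successive vaccinations, with the frequencies $y=(80,12,44,64)'$. The hypothesis of independent responses is $p=(\theta_0^3,\theta_0^2\theta_1,\theta_0\theta_1,\theta_1)'$, with
$$A=\begin{pmatrix}3&2&1&0\\0&1&1&1\end{pmatrix},$$
and its deviance is $14.65$ on two degrees of freedom.

Adding the overall effect leaves only the constraint $p_2p_4=p_3^2$. The fitted frequencies become $(80,16.92,34.15,68.92)'$, and the deviance falls to $4.56$. The remaining $10.09$, more than two thirds of the total, is evidence against the absence of the overall effect. A conditional test that keeps all $200$ patients has no power in this direction.

At the MLE $\hat p=(0.3727,0.1452,0.2018,0.2804)'$, formula (\ref{sigma}) gives $\sigma\approx0.20$. At the $5\%$ level, the first-order cost of testing the whole hypothesis exactly is thus $\kappa\sigma\sqrt{200}\approx1.5$ patients. This figure is asymptotic, while the level of the test is exact at $N=200$. \qed
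\end{example}

\section{Conclusion}

Fisher's exact test extends to general log-linear models without the overall effect once the sample size is allowed to vary, and consistent tests of this kind exist for no hypotheses other than (\ref{model}). The cost is governed by the adjustment factor. With $o(\sqrt N)$ discarded observations, one degree of freedom remains locally invisible. The full local power of the chi-squared test requires $\kappa\sigma\sqrt N$ discarded observations on average, and any larger constant suffices.

The lower bound concerns conditional tests on ignorable subsamples, for a fixed table and a fixed positive $p$. It does not restrict unconditional tests. The tests proposed here are randomized, so the subsampling rule has to be fixed before the data are seen.

The exactness argument also applies to several independent samples, each subsampled separately. For two binomial samples, for instance, condition on the retained total of successes and on the two retained numbers of failures. The resulting distribution depends only on the risk ratio. The sharp cost for several samples is left open.

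\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{lemLocal}}

\begin{proof}
Every $\xi\in\R^I$ can be written uniquely as $\xi=\zeta-\sigma m p$, with $\zeta\in p^\perp$ and $m=m(\xi)$. The map $(\zeta_1,\dots,\zeta_{I-1},\sigma m)\mapsto\xi$ has Jacobian $\pm1$. So the random vector $\Xi=W-\sigma\mu p$ has the density
$$f(\xi)=\sigma^{-1}\ell\big(m(\xi)\mid Z(\xi),D(\xi)\big)\,f_W(\zeta),\qquad f_W(\zeta)=\frac{e^{-\|\zeta\|^2/2}}{(2\pi)^{(I-1)/2}\prod_ip_i^{1/2}},$$
with $f(\xi)=0$ for $m(\xi)\le0$.

Choose an integer matrix $B$ with determinant $\pm1$ whose last $K$ columns are a basis of $\Z^I\cap Ker(A)$. Then $AB=(A_0\ \ 0)$, where $A_0$ is invertible. Let $U$ be uniform on $[0,1)^I$ and independent of $X$, and put
$$\Xi_N=(X+BU-Np)/\sqrt N .$$
The vector $A\Xi_N$ determines the first $J$ coordinates of $B^{-1}X+U$. Their integer parts are the first $J$ coordinates of $B^{-1}X$. Hence $AX$ is a function of $A\Xi_N$.

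The density of $\Xi_N$ is $f_N(\xi)=N^{I/2}P_p(X=x_N)$, where $x_N$ is the integer vector with $Np+\sqrt N\xi\in x_N+B[0,1)^I$. As $(x_N-Np)/\sqrt N\to\xi$, Stirling's formula gives
$$N^{(I-1)/2}\binom{|x_N|}{x_N}p^{x_N}\to f_W(\zeta).$$
By (\ref{ign}) and (\ref{wlim}), $\liminf f_N\ge f$ almost everywhere. Both functions are probability densities, so, by dominated convergence,
$$\int|f_N-f|=2\int(f-f_N)^+\to0 .$$
Thus $\Xi_N\to\Xi$ in total variation. In particular, $\Xi_N$ is tight, and Lemma \ref{lemExp} shows that $G^2(X)-\|\Pi\Xi_N\|^2\to0$ in probability. Since $\Pi\Xi=\Pi W$, it follows that $\ind\{G^2(X)>k\}=D(\Xi_N)$ with probability tending to $1$.

Write the sign of $P(G^2(X)>k\mid AX)-\alpha$ as $\psi_N(A\Xi_N)$, with $|\psi_N|\le1$. Then
\begin{align*}
E_p\big|P(G^2(X)>k\mid AX)-\alpha\big|
&=E_p\big[(D(\Xi_N)-\alpha)\,\psi_N(A\Xi_N)\big]+o(1)\\
&=E\big[(D-\alpha)\,\psi_N(A\Xi)\big]+o(1)\\
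&\le E\big|P(D=1\mid A\Xi)-\alpha\big|+o(1).
\end{align*}
Knowing $A\Xi$ is the same as knowing the projection of $\Xi$ on $\mathcal R=\mathcal T\oplus\R\Delta b$. The $\mathcal T$-component of $\Xi$ equals that of $W$, and is independent of $(\Pi W,\mu)$. The other component is determined by $b'\Xi=\sigma(Z-\mu)$. Therefore $P(D=1\mid A\Xi)=P(D=1\mid Z-\mu)$, which completes the proof.
\end{proof}

\end{document}
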